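\documentclass[reqno,11pt]{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\mcal}{\mathcal{M}}
\newcommand{\ecal}{\mathcal{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator*{\esup}{ess\,sup}

\title[Insufficiency of commuting rearrangements]{Insufficiency of commuting rearrangements in multimarginal optimal transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

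\begin{document}

\begin{abstract}
With $N\ge3$ marginals, $c$-cyclical monotonicity tests a transport plan against arbitrary tuples of permutations. We measure what is lost when only the powers of one cycle, or only commuting permutations, are tested. For the quadratic cost of the Wasserstein barycenter problem, the worst ratio to the optimal cost, over all dimensions and all marginals with finite second moments, lies between $(N-1)^2$ and $(N+1)^2$. Over all costs with values in $[0,1]$, the supremum of the optimality gap is exactly $(N-2)/(N-1)$. For the $L^\infty$ problem, no proper class of finite groups closed under subgroups and quotients gives a sufficient test, already for the quadratic cost and three finitely supported marginals in the plane.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{The transport problems}

Throughout the paper $N\ge3$. Let $\mu^1,\dots,\mu^N$ be Borel probability measures on Polish spaces $X^1,\dots,X^N$, and let $\Pi=\Pi(\mu^1,\dots,\mu^N)$ be the set of probability measures on $X=X^1\times\dots\times X^N$ with these marginals. Its elements are called \emph{plans}. A Borel cost $c:X\to[0,\infty)$ gives rise to the \emph{integral} problem
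\[
\inf_{\gamma\in\Pi}C[\gamma],\qquad C[\gamma]:=\int_Xc\,d\gamma,\tag{P}
\]
and to the \emph{$\sup$} problem
\[
\inf_{\gamma\in\Pi}C_\infty[\gamma],\qquad C_\infty[\gamma]:=\gamma\text{-}\esup c.\tag{P$_\infty$}
\]
Our main example is the \emph{quadratic cost} of Gangbo and \'Swi\k{e}ch \cite{GS},
\[
c_2(x^1,\dots,x^N)=\sum_{j<l}|x^j-x^l|^2,\qquad x^1,\dots,x^N\in\R^d,
\]
for which (P) is equivalent to the Wasserstein barycenter problem \cite{AC}.

De Pascale and Kausamo \cite{DK} proved that, for continuous costs and compactly supported marginals, optimality in both problems can be certified by rearranging finitely many points. We ask whether a simpler family of rearrangements would do, and how far from optimal a plan can be if it only passes the simpler test.

\subsection{Restricted monotonicity conditions and the main theorems}

\begin{definition}\label{def:cm}
A \emph{rearrangement} in a set $\Gamma\subset X$ consists of points $z_1,\dots,z_k\in\Gamma$, not necessarily distinct, and permutations $\sigma^2,\dots,\sigma^N$ of $\{1,\dots,k\}$. We put $\sigma^1=\mathrm{id}$ and
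\[
\tilde z_i=\big(z^1_{\sigma^1(i)},z^2_{\sigma^2(i)},\dots,z^N_{\sigma^N(i)}\big).
\]
The set $\Gamma$ is \emph{$c$-cyclically monotone} (CM) if all its rearrangements satisfy
\begin{equation}\label{cm}
\sum_{i=1}^kc(z_i)\le\sum_{i=1}^kc(\tilde z_i),
\end{equation}
and \emph{infinitely $c$-cyclically monotone} (ICM) if they all satisfy
\begin{equation}\label{icm}
\max_{1\le i\le k}c(z_i)\le\max_{1\le i\le k}c(\tilde z_i).
\end{equation}
\end{definition}

A plan is said to have a monotonicity property when it is concentrated on a set which has it. If $c$ is continuous and the marginals have compact support, then ICM plans solve (P$_\infty$) and CM plans solve (P) \cite[Theorems 1.3 and 1.4]{DK}. The second statement was first proved, under weaker assumptions, by Griessler \cite{Gr}.

With two marginals there is a single permutation. It splits into cycles, so it is enough to test the cycle $i\mapsto i+1$. With more marginals, the proofs in \cite{DK,Gr} encode a finitely supported competitor by permutations about which nothing is known; see \cite[Lemma 1.7]{DK}. Here are two ways of keeping the cyclic character of the classical condition.

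\begin{definition}\label{def:comm}
A set $\Gamma\subset X$ is \emph{shift monotone} if \eqref{cm} holds, for every $k$, whenever $\sigma^2,\dots,\sigma^N$ are powers of the cycle $i\mapsto i+1\pmod k$. It is \emph{commutatively monotone} if \eqref{cm} holds, for every $k$, whenever $\sigma^2,\dots,\sigma^N$ commute with each other.
\end{definition}

CM sets are commutatively monotone, and commutatively monotone sets are shift monotone. A shift monotone set is in turn cyclically monotone, in the two-marginal sense, for every splitting of the variables into two blocks. In the next two theorems the upper bounds assume the weaker condition of Definition \ref{def:comm}, and the examples satisfy the stronger one.

\begin{theorem}\label{quadratic}
Let $N\ge3$ and $c=c_2$.
\begin{enumerate}
\item If $\mu^1,\dots,\mu^N$ have finite second moments on $\R^d$ and $\gamma\in\Pi$ is shift monotone, then
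\[
C[\gamma]\le(N+1)^2\inf_\Pi C.
\]
\item For every $0<K<(N-1)^2$ there are a dimension $d$, marginals on $\R^d$ and a commutatively monotone plan $\gamma\in\Pi$ such that
\[
C[\gamma]>K\inf_\Pi C.
\]
The marginals can be chosen finitely supported, or with smooth compactly supported densities.
\end{enumerate}
\end{theorem}

Thus the worst ratio is $(1+o(1))N^2$, and it is at least $4$ for three marginals. For general bounded costs we find the exact loss.

\begin{theorem}\label{bounded}
Let $N\ge3$.
\begin{enumerate}
\item If $c:X\to[0,1]$ is Borel and $\gamma\in\Pi$ is shift monotone, then
\[
C[\gamma]\le\frac1{N-1}\inf_\Pi C+\frac{N-2}{N-1}.
\]
\item For every $0<t<\frac{N-2}{N-1}$ there are finite spaces $X^j$, marginals, a cost $c:X\to[0,1]$ and a commutatively monotone plan $\gamma\in\Pi$ with $C[\gamma]=t$ and $\min_\Pi C=0$.
\end{enumerate}
\end{theorem}

In the $\sup$ case the obstruction goes well beyond commutativity. We write $S_m$ for the symmetric group on $m$ letters.

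\begin{theorem}\label{supcase}
Let $N=3$, $d=2$ and $c=c_2$. For every $n\ge1$ there is a plan, supported on $4n-1$ points and not optimal for \textup{(P$_\infty$)}, whose support satisfies \eqref{icm} for every rearrangement such that the group $\langle\sigma^2,\sigma^3\rangle$ has no quotient isomorphic to $S_{4n-1}$.
\end{theorem}

\begin{corollary}\label{groups}
Let $N\ge3$ and let $\mathcal G$ be a class of finite groups closed under isomorphisms, subgroups and quotients. Require \eqref{icm} only when $\langle\sigma^2,\dots,\sigma^N\rangle\in\mathcal G$. This condition implies optimality in \textup{(P$_\infty$)} for all continuous costs and all compactly supported marginals if and only if $\mathcal G$ contains every finite group.
\end{corollary}

The multimarginal CM condition is due to Kim and Pass \cite{KP}. An earlier notion for three marginals and the quadratic cost is in Knott and Smith \cite{KS}, and the survey \cite{DKW} gives the history. Pass \cite{Pa} used the weaker necessary condition given by exchanges between two points. Bartz, Bauschke and Wang \cite{BBW} studied a condition stronger than CM, the cyclical monotonicity of all two-variable projections. The closest examples that we know are the fixed points of the barycenter iteration which are not barycenters \cite{ABCM}, and Petrache's non-optimal CM plan \cite{Pe}, which uses an infinite space and a cost taking the value $+\infty$. All our examples satisfy the assumptions of \cite{DK} on the cost and the marginals. We are not aware of earlier bounds under restrictions on the group generated by the permutations.

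The lower bounds in Theorems \ref{quadratic} and \ref{bounded} come from a finite regular bipartite graph without short cycles. One side of the graph is the plan $\gamma$, and the other is a better plan. Small parts of the graph are forests, and orienting them towards a root produces local dual potentials for $\gamma$. Commuting permutations can be examined on boxes of $\Z^{N-1}$, where these potentials prove \eqref{cm} up to a boundary term. The difficulty is that points may be repeated. The indices at which a rearrangement changes anything can then be so sparse that the boundary term is as large as the main term. Section \ref{sec:main} deals with this. Section \ref{sec:prelim} collects the tools, and Section \ref{sec:concl} contains the constructions and the upper bounds.

\section{Preliminary results}\label{sec:prelim}
\subsection{Coloured graphs}

\begin{definition}
A \emph{coloured graph} is a finite bipartite graph $H$, with \emph{black} and \emph{white} vertices, whose edges carry the colours $1,\dots,N$ so that each vertex $x$ has exactly one edge $e^j(x)$ of each colour $j$. A \emph{tuple} is a sequence of edges $\ee=(e^1,\dots,e^N)$ in which $e^j$ has colour $j$. The tuple $(e^1(x),\dots,e^N(x))$ is the \emph{star} of $x$.
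\end{definition}

The uniform measure on the black stars and the uniform measure on the white stars have the same marginals, namely the uniform measures on the edges of each colour. We denote the graph distance by $d_H$. The \emph{girth} of $H$ is the length of its shortest cycle. The next construction is the $\Z/2$-homology cover, used in this way by Arzhantseva, Guentner and \v Spakula \cite{AGS}.

\begin{lemma}\label{cube}
For every $g\ge8$ there are a connected coloured graph $H$ of girth at least $g$ and a map $P$ from its vertices to some $\R^d$ such that $h(x,y):=|P(x)-P(y)|^2$ satisfies
\[
\min\{d_H(x,y),g\}\le h(x,y)\le d_H(x,y).
\]
\end{lemma}

\begin{proof}
The free group on $s_1,\dots,s_N$ is residually finite, so it has a finite quotient $G$ in which no nonempty reduced word of length less than $g$ is trivial. Take a black and a white copy of $G$, and join the white vertex $x$ to the black vertex $xs_j$ by an edge of colour $j$. A cycle gives a reduced relation of the same length. Hence this coloured graph $H_0$ has girth at least $g$.

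Let $E$ be the set of edges of $H_0$. Consider the pairs $(x,a)$, where $x$ is a vertex of $H_0$ and $a\in\{0,1\}^E$. For each edge $e=xx'$ of $H_0$, join $(x,a)$ to $(x',a')$ when $a$ and $a'$ differ exactly in the coordinate $e$. Let $H$ be a connected component of the resulting graph. It covers $H_0$, so it is a coloured graph of girth at least $g$. Put $P(x,a)=a\in\R^E$. Then $h$ is the Hamming distance, and $h\le d_H$.

Let $(x,a)$ and $(x',a')$ be vertices of $H$, and let $F\subset E$ be the set where $a$ and $a'$ differ. Since $H$ is connected, the vertices of odd degree in $F$ are $x$ and $x'$, and there are none if $x=x'$. If $|F|<g$, then $F$ is a forest with at most two leaves, hence a path from $x$ to $x'$, possibly empty. Its lift joins $(x,a)$ to $(x',a')$, so that $d_H\le|F|=h$.
\end{proof}

\subsection{Recurrence and extreme points}
We use two classical theorems, for which we refer to \cite[Section 1.1]{Aa} and \cite[Section 3]{Ph}.

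\begin{theorem}[Hopf]\label{hopf}
Let $T$ be an invertible measure-preserving map of a $\sigma$-finite measure space. The space splits, uniquely up to null sets, into two invariant parts. In the \emph{conservative} part, almost every point of each measurable set returns to that set under some positive power of $T$. The \emph{dissipative} part is a disjoint union $\bigcup_{n\in\Z}T^n\Omega$ with $\Omega$ measurable.
\end{theorem}

\begin{theorem}[Choquet]\label{choquet}
Let $\mcal$ be a compact, convex and metrisable subset of a locally convex space. For each $m\in\mcal$ there is a probability measure $\nu$ on the extreme points of $\mcal$ such that $\Phi(m)=\int\Phi\,d\nu$ for every continuous affine function $\Phi$ on $\mcal$.
\end{theorem}

\section{Commuting rearrangements (graphs of large girth)}\label{sec:main}

Let $b_1,\dots,b_k$ be elements of any set, called \emph{labels}, and let $\sigma^2,\dots,\sigma^N$ be commuting permutations of $\{1,\dots,k\}$. We set
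\begin{equation}\label{defZ}
Z=\{i\ |\ b_{\sigma^j(i)}\ne b_i\text{ for some }j\}.
\end{equation}
All errors will have to be small compared with $|Z|$, which may be much smaller than $k$.

Let $\Lambda=\Z^{N-1}$, with standard basis $u_2,\dots,u_N$, and put $u_1=0$. For $v=\sum_{j\ge2}v_ju_j$ let $\sigma_v=\prod_{j\ge2}(\sigma^j)^{v_j}$. Each index $i$ defines an equivalence relation $\xi_i$ on $\Lambda$, in which $v$ and $v'$ are equivalent when $b_{\sigma_v(i)}=b_{\sigma_{v'}(i)}$.

For an integer $R\ge1$ let $Q_R=\{0,\dots,R-1\}^{N-1}$. A \emph{chord} of $Q_R$ is a pair $(v,v+Ru_j)$ with $2\le j\le N$, $v\in Q_R$ and $v_j=0$. There are $R^{N-2}$ chords in each direction. Given an equivalence relation $\xi$ on $\Lambda$ and two of its classes $x,y$, possibly equal, we call a chord \emph{exceptional} if its endpoints are inequivalent and do not both belong to $x\cup y$. Let $\ecal_R(\xi)$ be the smallest number of exceptional chords, over all choices of $x$ and $y$. The minimum is attained by classes which meet $Q_{R+1}$, and it depends only on the restriction of $\xi$ to $Q_{R+1}$.

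The following lemma says that at some bounded scale only two labels matter in a typical box. It is a discrete analogue of the fact that almost every interface point of a Caccioppoli partition separates exactly two phases \cite[Section 4.4]{AFP}.

\begin{lemma}\label{twolabels}
For every $\varepsilon>0$ there is $R_0=R_0(N,\varepsilon)$ with the following property. For all $k$, all labels and all commuting permutations as above, there is $R\le R_0$ such that
\[
\sum_{i=1}^k\ecal_R(\xi_i)\le\varepsilon R^{N-1}|Z|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to ergodic measures.}
The equivalence relations on $\Lambda$ form a compact subset of $\{0,1\}^{\Lambda\times\Lambda}$. Let $\Xi$ be the locally compact space obtained by removing the relation with a single class. The group $\Lambda$ acts on $\Xi$ by the shifts $T_u$, where $(v,v')\in T_u\xi$ means $(v+u,v'+u)\in\xi$. The sets
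\[
D_u=\{\xi\ |\ (0,u)\notin\xi\},\qquad D=D_{u_2}\cup\dots\cup D_{u_N}
\]
are compact and open, and the shifts of $D$ cover $\Xi$. Let $\mcal$ be the set of shift-invariant Radon measures $m$ on $\Xi$ with $m(D)=1$. These measures may be infinite, but they are uniformly bounded on each compact set. So $\mcal$ is convex, compact and metrisable for the vague topology.

The function $\ecal_R$ is continuous with compact support. Therefore
\[
\Phi_R(m)=R^{-(N-1)}\int\ecal_R\,d m
\]
is continuous and affine on $\mcal$. For every $u$ we have
\begin{equation}\label{union}
D_{Ru}\subset\bigcup_{n=0}^{R-1}T_{nu}^{-1}D_u.
\end{equation}
Thus $m(D_{Ru_j})\le R$, and $0\le\Phi_R\le N-1$. We claim that
\begin{equation}\label{claim}
\lim_{R\to\infty}\Phi_R(m)=0\qquad\text{for every extreme point $m$ of }\mcal.
\end{equation}

Assume \eqref{claim} for the moment. By Theorem \ref{choquet} and dominated convergence, the limit is zero for every $m\in\mcal$. The open sets $\{\Phi_R<\varepsilon\}$ then cover $\mcal$, and by compactness those with $R\le R_0$ already do, for some $R_0$. If $Z=\emptyset$ the lemma is trivial. Otherwise, $T_v\xi_i=\xi_{\sigma_v(i)}$, and $\xi_i\in D$ exactly when $i\in Z$. Hence $|Z|^{-1}\sum_{i:\,\xi_i\in\Xi}\delta_{\xi_i}$ belongs to $\mcal$, and the lemma follows.

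We now fix an extreme point $m$ and prove \eqref{claim}. The measure $m$ is ergodic: a set which is shift-invariant up to null sets is null or has null complement. Otherwise the set and its complement would both meet $D$ in positive measure, and the normalised restrictions of $m$ would decompose $m$ in $\mcal$.

\emph{Step 2: a single direction.}
Let $u\in\Lambda\setminus\{0\}$. All shifts commute with $T_u$ and preserve $m$, so they preserve the decomposition of Theorem \ref{hopf} for $T_u$. By ergodicity, one of its two parts is null.

Suppose that $T_u$ is conservative. The sets
\[
A_s=\{\xi\in D_u\ |\ T_{lu}\xi\notin D_u\text{ for }1\le l\le s\}
\]
have finite measure and decrease to a null set. Splitting the union in \eqref{union} according to the largest $n$ with $T_{nu}\xi\in D_u$, we get
\[
m(D_{Ru})\le\sum_{s=0}^{R-1}m(A_s)=o(R).
\]

Suppose that $T_u$ is dissipative, and let $\Omega_u$ be the set given by Theorem \ref{hopf}. If $m(A)<\infty$, the $T_u$-invariant function $\sum_{n\in\Z}\one_A\circ T_{nu}$ has integral $m(A)$ over $\Omega_u$. So almost every $T_u$-orbit visits $A$ only finitely many times. We apply this to all the sets $D_v$, including $D_u$. It follows that for almost every $\xi$ there is a class $x_u(\xi)$ such that, for each $v\in\Lambda$,
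\[
v+nu\in x_u(\xi)\qquad\text{for all sufficiently large }n.
\]
In particular $x_u(T_v\xi)=x_u(\xi)-v$. The same applies to $-u$. Let $D'_{R,u}$ be the set of $\xi\in D_{Ru}$ for which $0\notin x_{-u}(\xi)$ or $Ru\notin x_u(\xi)$. The sets
\[
A'_s=\{\xi\in D_u\ |\ T_{lu}\xi\in D_u\text{ for some }|l|\ge s\}
\]
have finite measure and decrease to a null set. If $\xi\in D'_{R,u}$, then $T_{nu}\xi\in D_u$ for some $0\le n<R$, and $T_{lu}\xi\in D_u$ for some $l<0$ or $l\ge R$. Hence $T_{nu}\xi\in A'_{n+1}\cup A'_{R-n}$, and
\begin{equation}\label{diss}
m(D'_{R,u})\le2\sum_{s=1}^Rm(A'_s)=o(R).
\end{equation}

For dissipative $T_u$ and $T_v$, the event $\{x_u=x_v\}$ is shift-invariant, so it is null or has null complement. We call $u$ \emph{crossing} if $T_u$ is dissipative and $x_u\ne x_{-u}$ almost everywhere. If $T_u$ is dissipative and $u$ is not crossing, then $D_{Ru}=D'_{R,u}$ up to a null set. Altogether,
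\begin{equation}\label{noncross}
m(D_{Ru})=o(R)\qquad\text{if $u$ is not crossing.}
\end{equation}

\emph{Step 3: the crossing directions share their two classes.}
For a crossing $u$ and any $v\in\Lambda$, let
\[
\ell_u(v)=\int\big(\one_{\{v\in x_u(\xi)\}}-\one_{\{0\in x_u(\xi)\}}\big)\,d m(\xi).
\]
The absolute value of the integrand is at most $\one_{D_v}$. Since $m$ is invariant and $x_u(T_v\xi)=x_u(\xi)-v$, the map $\ell_u:\Lambda\to\R$ is additive. If $v\neq0$ is not crossing, then $|\ell_u(v)|=|\ell_u(Rv)|/R\le m(D_{Rv})/R$, and \eqref{noncross} gives $\ell_u(v)=0$. If $v$ is crossing, we sum the integrand along the orbits of $T_v$. The sum telescopes, and
\[
\ell_u(v)=\int_{\Omega_v}\big(\one_{\{x_v=x_u\}}-\one_{\{x_{-v}=x_u\}}\big)\,d m.
\]
It follows that $\ell_u(u)=m(\Omega_u)>0$. It also follows that, whenever $\ell_u(v)\ne0$, the direction $v$ is crossing and $x_u\in\{x_v,x_{-v}\}$ almost everywhere.

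Suppose that at least one of $u_2,\dots,u_N$ is crossing. The lattice $\Lambda$ is not contained in finitely many hyperplanes. So there is a single $v$ with $\ell_u(v)\ne0$ for every crossing $u\in\{\pm u_2,\dots,\pm u_N\}$. For each crossing $u_j$ we then have $\{x_{u_j},x_{-u_j}\}=\{x_v,x_{-v}\}$ almost everywhere, and we use these two classes to bound $\ecal_R$. If no $u_j$ is crossing, we use any two classes.

With this choice, a chord $(v',v'+Ru_j)$ can be exceptional only if $T_{v'}\xi\in D'_{R,u_j}$ when $u_j$ is crossing, and only if $T_{v'}\xi\in D_{Ru_j}$ when it is not. By \eqref{diss} and \eqref{noncross} we obtain $\int\ecal_R\,d m\le R^{N-2}\,o(R)$, which is \eqref{claim}.
\end{proof}

We now take the labels to be black vertices of a coloured graph.

\begin{definition}
The \emph{rank} $\rk(\ee)$ of a tuple is the number of distinct white endpoints of its edges, with one exception: if these endpoints are $N$ distinct neighbours of one black vertex, then $\rk(\ee)=N-1$.
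\end{definition}

In a graph without multiple edges, black stars have rank $N-1$ and white stars have rank $1$. A general rearrangement can turn all the black stars into white ones. When the girth is large, a commuting rearrangement can hardly lower the total rank at all.

\begin{proposition}\label{rank}
For every $\varepsilon>0$ there is $g\ge8$ such that the following holds in every coloured graph of girth at least $g$. Let $b_1,\dots,b_k$ be black vertices, let $\sigma^2,\dots,\sigma^N$ commute, and put $\ee_i=\big(e^j(b_{\sigma^j(i)})\big)_{j=1}^N$. Then
\[
\sum_{i=1}^k\big(\rk(\ee_i)-N+1\big)\ge-\varepsilon|Z|.
\]
\end{proposition}

Note that $i\in Z$ exactly when $\ee_i$ is not a black star.

\begin{proof}
Let $R_0$ be given by Lemma \ref{twolabels} and take $g>2N^2(R_0+1)^{N-1}$. Given the labels and the permutations, let $R\le R_0$ be as in that lemma. Fix an index $i$ and write $\omega(v)=b_{\sigma_v(i)}$. Let $x,y\in\omega(Q_{R+1})$ be the labels of two classes which realise $\ecal_R(\xi_i)$.

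Let $B$ be the set of black vertices at distance at most $2$ from $\omega(Q_{R+1})$. Since $2|B|<g$, the edges incident to $B$ form a forest. We root each of its components at a black vertex, choosing $x$ as the root of its own component. For $b\in B$ other than a root, let $\kappa(b)$ be the colour of the edge leading from $b$ towards the root. At the roots we are free to choose $\kappa$, and we do so in such a way that
\begin{equation}\label{samecolour}
\kappa(x)=\kappa(y).
\end{equation}
We \emph{mark} the edges $e^j(b)$ with $b\in B$ and $j\ne\kappa(b)$. A white vertex has at most one marked edge, namely the one leading from it towards the root.

For $v\in Q_R$, consider the tuple
\[
\ee_{\sigma_v(i)}=\big(e^j(\omega(v+u_j))\big)_{j=1}^N.
\]
We claim that the number of its marked edges is at most its rank. Marked edges have distinct white endpoints, so only the exceptional case in the definition of the rank needs an argument. Suppose that the white endpoints are the $N$ neighbours of a black vertex $b$, and that all $N$ edges are marked. Then $b\in B$. For $j\ne\kappa(b)$, the edge $e^j(b)$ is the only marked edge at its white endpoint, so it belongs to the tuple. The remaining edge of the tuple has colour $\kappa(b)$ and ends at the remaining neighbour of $b$. It is therefore $e^{\kappa(b)}(b)$, which is not marked. This contradiction proves the claim.

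Let $\chi_j(v)=1$ if $\kappa(\omega(v))=j$, and $\chi_j(v)=0$ otherwise. The tuple has $N-\sum_j\chi_j(v+u_j)$ marked edges. Since $\sum_j\chi_j(v)=1$ and $u_1=0$, the claim gives
\[
\rk(\ee_{\sigma_v(i)})-N+1\ge\sum_{j=2}^N\big(\chi_j(v)-\chi_j(v+u_j)\big).
\]
When we sum over $v\in Q_R$, the right-hand side telescopes to the sum of $\chi_j(v)-\chi_j(v+Ru_j)$ over all chords $(v,v+Ru_j)$. By \eqref{samecolour}, only exceptional chords contribute. Thus
\[
\sum_{v\in Q_R}\big(\rk(\ee_{\sigma_v(i)})-N+1\big)\ge-\ecal_R(\xi_i).
\]
Finally we sum over $i$. As each $\sigma_v$ is a permutation,
\[
R^{N-1}\sum_{i=1}^k\big(\rk(\ee_i)-N+1\big)\ge-\sum_{i=1}^k\ecal_R(\xi_i)\ge-\varepsilon R^{N-1}|Z|.\qedhere
\]
\end{proof}

\section{Constructions and conclusions}\label{sec:concl}

\subsection{The $\sup$ case.}\label{sec:sup}
In this subsection $N=3$ and $d=2$. We use chains of cheap triples, an idea which appears in the hardness reductions of \cite{SW,BP}.

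Fix $n\ge1$ and $\lambda\in(\frac12,1]$. We build an arch with vertices $q_1,\dots,q_{4n-1}$ in the upper half-plane, such that
\[
q_1=(\lambda-\tfrac12,\tfrac12),\qquad q_{4n-1}=(-\tfrac12,\tfrac12),\qquad|q_{2a-1}-q_{2a}|=1,\qquad|q_{2a}-q_{2a+1}|=\lambda
\]
for $1\le a\le2n-1$. The vertices $q_1,\dots,q_{2n-1}$ go vertically up and $q_{2n+1},\dots,q_{4n-1}$ go vertically down. Then $q_{2n-1}$ and $q_{2n+1}$ are at the same height and at distance $\lambda$, and we place $q_{2n}$ above the line through them. A bar denotes reflection in the horizontal axis.

Let $I=\{0,\pm1,\dots,\pm(2n-1)\}$. We define points $p_a\in(\R^2)^3$, $a\in I$, by
\[
p_0=(0,q_{4n-1},\bar q_{4n-1}),\qquad p_a=(q_{2a},q_{2a-1},q_{2a}),\qquad p_{-a}=(\bar q_{2a},\bar q_{2a},\bar q_{2a-1})\qquad(a>0),
\]
and we write $f(a,a',a'')=c_2(p^1_a,p^2_{a'},p^3_{a''})$. Consider the two cycles
\[
\pi_+=(0,1,\dots,2n-1),\qquad\pi_-=(0,-1,\dots,-(2n-1)),
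\]
as permutations of $I$. We call the triples $(a,a,a)$ \emph{constant}, the triples $(a,\pi_+a,\pi_-a)$ \emph{cheap}, and all other triples \emph{expensive}.

\begin{proposition}\label{arch}
The permutations $\pi_+$ and $\pi_-$ generate the symmetric group of $I$. Moreover, there are $\eta>0$ and $\lambda<1$ such that $f=2$ on constant triples, $2-\eta/16\le f<2$ on cheap triples, and $f\ge2+\eta$ on expensive triples.
\end{proposition}

\begin{proof}
The group $\langle\pi_+,\pi_-\rangle$ is transitive. The stabiliser of $1$ contains $\pi_+^a\pi_-\pi_+^{-a}$ for $a=0$ and for $2\le a\le2n-1$. This is a cycle on $\{a,-1,\dots,-(2n-1)\}$, so the group is doubly transitive. The supports of $\pi_+$ and $\pi_-$ share exactly one point, so their commutator is a $3$-cycle. A doubly transitive group containing a $3$-cycle contains the alternating group \cite[Theorem 3.3A]{DM}. Since $\pi_+$ is odd, the first claim follows.

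Direct computation gives $f=2$ on constant triples. On cheap triples, $f=2\lambda^2$ if $a\ne0$ and $f=2(\lambda-\frac12)^2+\frac32$ if $a=0$. Both values are less than $2$ for $\lambda<1$, and they tend to $2$ as $\lambda\to1$. By continuity it remains to prove that, for $\lambda=1$, every triple with $f\le2$ is constant or cheap.

Let $\lambda=1$, and call $q_l$ and $\bar q_l$ even or odd according to the parity of $l$. These points have mutual distances at least $1$. An even and an odd point are at distance $1$ only if they are consecutive on the same arch. In a triple $(x^1,x^2,x^3)=(p^1_a,p^2_{a'},p^3_{a''})$,
\begin{itemize}
\item $x^1$ is the origin or an even point;
\item $x^2$ is an odd upper point or an even lower point;
\item $x^3$ is an even upper point or an odd lower point.
\end{itemize}
In particular $x^2\ne x^3$. Also, the three points determine $a,a',a''$.

If $x^1=0$, the cost is $|x^2|^2+|x^3|^2+|x^2-x^3|^2\ge\frac12+\frac12+1$. Equality holds only if $x^2\in\{q_1,q_{4n-1}\}$ and $x^3=\bar x^2$, which gives a cheap or a constant triple. If $x^1\ne0$ and the three points are distinct, the cost is at least $3$. Otherwise we may assume by symmetry that $x^1=x^3=q_{2a}$, and the cost is $2|q_{2a}-x^2|^2$. Even lower points are at distance more than $1$ from $q_{2a}$. So the cost is at most $2$ only for $x^2=q_{2a-1}$ or $x^2=q_{2a+1}$, and again the triple is constant or cheap.
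\end{proof}

\subsection{The integral case.}\label{sec:int}
Let $N\ge3$, and let $H$ and $P$ be as in Lemma \ref{cube}. Fix $0<\delta<\frac12-\frac1N$ and put
\[
\rho=\frac1N+\delta,\qquad r=1-\rho.
\]
To an edge $e$ with white endpoint $w$ and black endpoint $b$ we associate the point
\[
x(e)=rP(w)+\rho P(b)\in\R^d.
\]
For a tuple we write $x(\ee)=(x(e^1),\dots,x(e^N))$. The next proposition compares the quadratic cost with the rank.

\begin{proposition}\label{costrank}
The cost $c_2(x(\ee))$ equals $N(N-1)r^2$ on black stars and $N(N-1)\rho^2$ on white stars. If $\ee$ is not a black star, then
\begin{equation}\label{eq:costrank}
c_2(x(\ee))-N(N-1)r^2\ge(N-1)\big(\rk(\ee)-N+1\big)+2\delta.
\end{equation}
\end{proposition}

\begin{proof}
Let $e=wb$ and $e'=w'b'$ be distinct edges. Expanding the square and using $h(w,b)=h(w',b')=1$, we find
\[
|x(e)-x(e')|^2=r^2h(w,w')+r\rho\big(h(w,b')+h(b,w')\big)+\rho^2h(b,b')-2r\rho.
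\]
There are four types of pairs.
\begin{enumerate}
\item[(a)] If $b=b'$, the value is $2r^2$.
\item[(b)] If $w=w'$, the value is $2\rho^2=2r^2-2(1-2\rho)$.
\item[(c)] If $d_H(w,w')=2$ and $b\ne b'$, then at most one of $b,b'$ is a common neighbour of $w$ and $w'$. Hence $h(w,b')+h(b,w')\ge4$ and $h(b,b')\ge2$. The value is at least $2r^2+2\rho$.
\item[(d)] If $d_H(w,w')\ge4$, then $h(w,w')\ge4$, $h(w,b')+h(b,w')\ge6$ and $h(b,b')\ge2$. The value is at least $2r^2+2$.
\end{enumerate}
The costs of the stars follow from (a) and (b). Let $n_a,n_b,n_c,n_d$ count the unordered pairs of each type among the edges of $\ee$. Then
\[
c_2(x(\ee))-N(N-1)r^2\ge L+\delta(4n_b+2n_c),\qquad L:=-\frac{2(N-2)}Nn_b+\frac2Nn_c+2n_d.
\]
We first show that
\begin{equation}\label{L}
L\ge(N-1)\big(\rk(\ee)-N+1\big).
\end{equation}
Let $N-s$ be the number of distinct white endpoints.

Suppose that $s\ge1$, so that $\rk(\ee)=N-s$. We have $n_b\le\binom{s+1}2$. Two white vertices have at most one common neighbour, so $n_a\le\binom{N-s}2$. Since $n_c+n_d=\binom N2-n_a-n_b$, we get
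\[
L\ge\frac2N\left[\binom N2-\binom{N-s}2-(N-1)\binom{s+1}2\right]=-s(s-1)\ge(N-1)(1-s),
\]
which is \eqref{L}.

Suppose that $s=0$. Then $n_b=0$ and $L\ge2n_d\ge0$, which settles the case $\rk(\ee)=N-1$. If $\rk(\ee)=N$, we claim that $n_d\ge N-2$. This is clear if no two white endpoints have a common neighbour. Otherwise some black vertex is adjacent to exactly $q$ of them, with $2\le q\le N-1$. Each of the other $N-q$ is at distance $2$ from at most one of these $q$, because $H$ has no cycles of length $4$ or $6$. So $n_d\ge(N-q)(q-1)\ge N-2$. We conclude that $L\ge2(N-2)\ge N-1$, and \eqref{L} is proved.

If $n_b+n_c\ge1$, then \eqref{eq:costrank} follows from \eqref{L}. If $n_b=n_c=0$, then every pair with different black endpoints is of type (d). As $\ee$ is not a black star, there are at least $N-1$ such pairs. Hence $L\ge2(N-1)\ge N-1+2\delta$, and \eqref{eq:costrank} holds in this case too.
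\end{proof}

A margin in \eqref{cm} proportional to $|Z|$ allows us to smooth the marginals.

\begin{lemma}\label{smooth}
Let $c=c_2$, let $(p_b)_b$ be a finite family of points of $(\R^d)^N$, and let $\eta>0$. Suppose that all rearrangements with $z_i=p_{b_i}$ and commuting permutations satisfy
\begin{equation}\label{margin}
\sum_ic_2(\tilde z_i)\ge\sum_ic_2(z_i)+\eta|Z|,
\end{equation}
where $Z$ is given by \eqref{defZ}. Let $\gamma$ be a plan concentrated on these points, and let $\beta$ have the same marginals. Then there are plans $\gamma'$ and $\beta'$ with $C[\gamma']=C[\gamma]$ and $C[\beta']=C[\beta]$, such that $\gamma'$ is commutatively monotone and the two plans have the same marginals, which have smooth compactly supported densities.
\end{lemma}

\begin{proof}
Let $\zeta$ be a random vector with a smooth density supported in the ball of radius $\theta$ of $\R^d$. We obtain $\gamma'$ and $\beta'$ by convolving $\gamma$ and $\beta$ with the law of $(\zeta,\dots,\zeta)$. The cost $c_2$ is invariant under such translations, so only the monotonicity needs a proof.

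Consider a commuting rearrangement of points $z_i'=z_i+(\zeta_i,\dots,\zeta_i)$, with $z_i=p_{b_i}$ and $|\zeta_i|\le\theta$. Translation invariance gives $\sum_j\nabla_jc_2=0$, and hence
\[
\sum_{i,j}\big\langle\nabla_jc_2(z_{\sigma^j(i)}),\zeta_{\sigma^j(i)}\big\rangle=\sum_{i,j}\big\langle\nabla_jc_2(z_i),\zeta_i\big\rangle=0.
\]
Together with the convexity of $c_2$, this yields
\[
\sum_ic_2(\tilde z_i')\ge\sum_ic_2(\tilde z_i)+\sum_{i,j}\big\langle\nabla_jc_2(\tilde z_i)-\nabla_jc_2(z_{\sigma^j(i)}),\zeta_{\sigma^j(i)}\big\rangle.
\]
In the last sum the terms with $i\notin Z$ vanish. So this sum is at least $-M\theta|Z|$, where $M$ depends only on the family $(p_b)_b$. For $M\theta\le\eta$ we conclude by \eqref{margin}.
\end{proof}

\subsection{Proof of the main theorems and a planar counterexample.}

\begin{proof}[Proof of Theorem \ref{quadratic}]
(1) Put $q=N-1$. Let $(x^1,\dots,x^N)$ be a random point with law $\gamma$, and let $m^l=\frac1q\sum_{j\ne l}x^j$. The cost is $q|x^l-m^l|^2$ plus a function of the variables other than $x^l$. Shifting the $l$-th variable against all the others, we see that the law of $(x^l,m^l)$ is concentrated on a cyclically monotone subset of $\R^d\times\R^d$. For two marginals with finite second moments, such a coupling is optimal for the squared distance \cite[Theorem 5.10]{Vi}. Hence
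\begin{equation}\label{twomarg}
\E|x^l-m^l|^2\le\E|y-m^l|^2\qquad\text{for every random vector $y$ with law }\mu^l.
\end{equation}

Let $\beta\in\Pi$. By disintegration we can construct, for each $j$, a random point $(y_j^1,\dots,y_j^N)$ with law $\beta$ and with $y_j^j=x^j$. Set
\[
V^l=x^l-\frac1N\sum_ix^i,\qquad U_j^l=y_j^l-\frac1N\sum_iy_j^i,\qquad A=\frac{C[\gamma]}N,\qquad B=\frac{C[\beta]}N.
\]
Then $\sum_l\E|V^l|^2=A$. Also $\sum_l\E|U_j^l|^2=B$ for each $j$, and $\sum_j\E|U_j^j|^2=B$. Moreover,
\[
x^l-m^l=\frac NqV^l,\qquad y_j^l-m^l=(U_j^l-U_j^j)+\Big(V^j+\frac1qV^l\Big).
\]
We apply \eqref{twomarg} to $y=y_j^l$ and sum over the ordered pairs $j\ne l$. Using $\sum_lV^l=0$ and $\sum_lU_j^l=0$, and then the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\frac{N^2}qA&\le2NB+\Big(q-\frac1q\Big)A-2N\sum_j\E\langle U_j^j,V^j\rangle+\frac2q\sum_{j,l=1}^N\E\langle U_j^l,V^l\rangle\\
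&\le2NB+\Big(q-\frac1q\Big)A+\frac{2N^2}q\sqrt{AB}.
\end{align*}
Since $N^2-q^2+1=2N$, this says that $A\le qB+N\sqrt{AB}$. It follows that $\sqrt A\le(N+1)\sqrt B$.

(2) Choose $\delta$ in Subsection \ref{sec:int} so small that $(r/\rho)^2>K$. Let $g$ be given by Proposition \ref{rank} for $\varepsilon=\delta/(N-1)$, and take $H$ and $P$ from Lemma \ref{cube}. Let $\gamma$ and $\beta$ be the images under $\ee\mapsto x(\ee)$ of the uniform measures on the black and on the white stars. They have the same marginals, and
\[
C[\gamma]=(r/\rho)^2C[\beta]>KC[\beta].
\]
Consider a commuting rearrangement in which $z_i$ is the image of the star of $b_i$. Then $\tilde z_i=x(\ee_i)$, and Propositions \ref{costrank} and \ref{rank} give
\[
\sum_i\big(c_2(\tilde z_i)-c_2(z_i)\big)\ge(N-1)\sum_i\big(\rk(\ee_i)-N+1\big)+2\delta|Z|\ge\delta|Z|.
\]
So $\gamma$ is commutatively monotone. Lemma \ref{smooth} provides the version with smooth densities.
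\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
(1) We alternate between two plans along a chain, as Beiglb\"ock \cite{Be} does for two marginals. Let $\beta\in\Pi$, $n\ge1$ and $k=n(N-1)+1$. Draw $z_1$ with law $\gamma$. Then proceed as follows, successively for $i=1+l(N-1)$ with $l=0,\dots,n-1$. Draw $y$ from $\beta$ conditioned on $y^1=z_i^1$, and for $j=2,\dots,N$ draw $z_{i+j-1}$ from $\gamma$ conditioned on $z_{i+j-1}^j=y^j$. Every $z_i$ has law $\gamma$.

Let $\sigma^j(i)=i+j-1\pmod k$. For the $n$ indices $i$ listed above, $\tilde z_i$ has law $\beta$. Inequality \eqref{cm} holds almost surely, and taking expectations gives
\[
kC[\gamma]\le nC[\beta]+k-n.
\]
We divide by $k$ and let $n\to\infty$.

(2) Put $\varepsilon=\frac{N-2}{N-1}-t$. By Lemma \ref{cube} there is a coloured graph with the girth required by Proposition \ref{rank} for this $\varepsilon$. Let $X^j$ be the set of its edges of colour $j$. Define $c=0$ on white stars, $c=t$ on black stars, and $c=1$ on all other tuples. The uniform measure $\gamma$ on the black stars has cost $t$, and the white stars give a plan of cost $0$ with the same marginals. White stars have rank $1$, and all tuples have rank at most $N$. Thus every tuple which is not a black star satisfies
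\[
c(\ee)-t\ge\frac{\rk(\ee)-N+1}{N-1}+\varepsilon.
\]
By Proposition \ref{rank}, every commuting rearrangement of black stars satisfies
\[
\sum_i\big(c(\ee_i)-t\big)\ge\Big(\varepsilon-\frac\varepsilon{N-1}\Big)|Z|\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{supcase}]
Take $\lambda$ from Proposition \ref{arch}. Let $\gamma$ be uniform on the points $p_a$, and let $\beta$ be uniform on the points $(p^1_a,p^2_{\pi_+a},p^3_{\pi_-a})$, where $a\in I$. The two plans have the same marginals, and $C_\infty[\beta]<2=C_\infty[\gamma]$.

Suppose that a rearrangement with $z_i=p_{a(i)}$ violates \eqref{icm}. Then all the new triples are cheap, that is,
\[
a\circ\sigma^2=\pi_+\circ a,\qquad a\circ\sigma^3=\pi_-\circ a.
\]
The map $a$ is onto $I$, because $\langle\pi_+,\pi_-\rangle$ is transitive. So every relation between $\sigma^2$ and $\sigma^3$ also holds between $\pi_+$ and $\pi_-$. Therefore $\langle\pi_+,\pi_-\rangle\cong S_{4n-1}$ is a quotient of $\langle\sigma^2,\sigma^3\rangle$.
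\end{proof}

\begin{proof}[Proof of Corollary \ref{groups}]
If $\mathcal G$ contains all finite groups, the statement is \cite[Theorem 1.3]{DK}. Suppose that a finite group $G$ is not in $\mathcal G$, and choose $n$ with $4n-1\ge|G|$. Since $G$ embeds in $S_{4n-1}$, no subgroup of a member of $\mathcal G$ has $S_{4n-1}$ as a quotient. So the plan of Theorem \ref{supcase} passes the restricted test. For $N>3$ we add Dirac marginals and let the cost ignore the new variables.
\end{proof}

The proof of Theorem \ref{quadratic} gives no explicit bound on the dimension, and we do not know how the worst ratio grows with $N$ when $d$ is fixed. Our last example shows that commuting rearrangements fail to certify optimality in (P) already in the plane.

\begin{example}
Take $n=1$ in Subsection \ref{sec:sup}, so that each of the three marginals has three atoms in $\R^2$. The plans $\gamma$ and $\beta$ from the proof of Theorem \ref{supcase} satisfy $C[\beta]<2=C[\gamma]$. We check that $\gamma$ is commutatively monotone for $c_2$.

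Let $z_i=p_{a(i)}$, and let $\sigma^2$ and $\sigma^3$ commute. Call an index $i$ constant, cheap or expensive according to the triple $(a(i),a(\sigma^2i),a(\sigma^3i))$. Let $t$ be the number of expensive indices, and let $s_l$ be the number of cheap indices with $a(i)=l$.

Let $i$ be cheap with $a(i)=0$, so that $a(\sigma^2i)=1$ and $a(\sigma^3i)=-1$. If $\sigma^2i$ is not expensive, then $a(\sigma^3\sigma^2i)=1$, because $\pi_-$ fixes $1$. Likewise, if $\sigma^3i$ is not expensive, then $a(\sigma^2\sigma^3i)=-1$. As the permutations commute, at least one of $\sigma^2i$ and $\sigma^3i$ is expensive. Hence $s_0\le2t$.

The sequences $a(i)$ and $a(\sigma^2i)$ take the value $1$ equally often, which gives $s_1\le s_0+t$. In the same way $s_{-1}\le s_0+t$. So there are at most $8t$ cheap indices, and $|Z|\le9t$. By Proposition \ref{arch},
\[
\sum_i\big(c_2(\tilde z_i)-c_2(z_i)\big)\ge\eta t-\frac\eta{16}\,8t\ge\frac\eta{18}|Z|.
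\]
Thus $\gamma$ is commutatively monotone and not optimal. By Lemma \ref{smooth}, there is also such a plan between three smooth compactly supported densities in the plane.
\end{example}

\end{document}
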